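\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\HX}{\mathcal H_X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\gi}{g_\infty}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}

\title[Where Does the Kernel Debiasing Flow End?]{Where Does the Kernel
Debiasing Flow End? Majority Votes and Reversed Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what the ULFS--KDPE estimator of Chen, Liu and Malenica computes
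when its debiasing flow is run to convergence. For a fixed sample with $d$
continuous covariates, the empirical score is asymptotic to $d/(8t)$, whatever
the data, bandwidth and initial estimator. The log-density, divided by
$t^{1/4}$, converges to a profile that does not depend on the initial
estimator, and this profile imputes the unobserved potential outcomes. We
identify the imputation in two regimes. At a fixed bandwidth and in large
samples, the fitted outcome regression becomes the majority outcome of the
treatment arm, provided the odds of that outcome exceed $2^d/(d+1)$. With one
covariate this gives the exact probability limit of the plug-in estimator,
which is not the target parameter. At small bandwidths, in every dimension,
each unit is assigned the opposite of the outcome of its nearest neighbor in
the other arm. In a balanced trial the resulting estimate of the average
treatment effect tends to zero, whatever the true effect.
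\end{abstract}

\maketitle

\section{Introduction}

A targeted plug-in estimator moves an initial distribution along a path of
increasing likelihood until a score equation is solved \cite{vdLR}. Along a
universal least favorable submodel, that equation is the efficient influence
function equation, and the path is followed until the likelihood is stationary
\cite{vdLG}. Kernel debiased plug-in estimation (KDPE) replaces the single
equation by all score equations in a reproducing kernel Hilbert space (RKHS)
\cite{Cho}. Chen, Liu and Malenica \cite{CLM} combine the two ideas in
ULFS--KDPE, a flow $t\mapsto P_t$ that is stopped when its empirical score
falls below a tolerance $\delta_n$. Their efficiency theorem admits any
$\delta_n=o(n^{-2})$, under conditions on the final distribution.

This leaves a basic question: \emph{what does the plug-in estimator converge
to as the score equations are solved exactly?} One expects $P_t$ to approach
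the empirical measure $P_n$, but that does not answer the question. A
treatment effect is undefined at $P_n$, because each covariate value is
observed under only one treatment. At the other treatment, the outcome
regression of $P_t$ is a ratio of two vanishing masses. Its limit depends on
\emph{how} the flow approaches $P_n$.

We compute this approach and the estimator that it selects. For an
illustration, take a balanced randomized trial with one covariate and mean
potential outcomes $0.51$ and $0.49$. The true effect is $0.02$. At every
fixed bandwidth, the fully debiased estimate tends in probability to $0.51$,
even if the flow is started at the true distribution.

\subsection{Contributions}

First, we obtain the exact long-time asymptotics of the flow
(Theorem~\ref{thm:flow}). The tolerance $\delta$ is reached at time
$(1+o(1))\,d/(8\delta)$, where the bound of \cite[Theorem 6.3]{CLM} is
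$(2d+o(1))\,\delta^{-1}\log(1/\delta)$. The reason is that the update becomes
cubic in the empirical mean embedding. Second, we show that at a fixed
bandwidth the limiting outcome regression is a majority vote
(Theorem~\ref{thm:majority}). This determines the limit of the plug-in
estimator for $d=1$ and confines it to an explicit interval for $d\ge2$.
Third, we deduce that sufficiently small tolerances make ULFS--KDPE
inconsistent (Corollary~\ref{cor:tol}). Finally, we show that at small
bandwidths the limit is exactly the nearest-neighbor matching estimator with
every matched outcome reversed (Theorem~\ref{thm:anti}).

\subsection{Related Work}

The closest papers are \cite{CLM} and \cite{Cho}. The first proves that the
flow is well posed, increases the likelihood and reaches every tolerance. The
second assumes that its iteration converges to an interior point of the model.
Neither identifies a limit. Bickel and Ritov \cite{BR} show that a
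rate-optimal density estimator cannot be efficient for all bounded linear
functionals, and Qiu, Luedtke and Carone \cite{QLC} obtain efficiency for
many targets from regularized fits. Those results do not describe the
unregularized endpoint studied here.

A second line of work concerns the implicit bias of optimization when no
optimum exists. For separable classification, gradient descent converges in
direction to a maximum-margin predictor \cite{Soudry}, and more generally it
follows the regularization path \cite{Ji}. For likelihood gradient flow in a
kernel exponential family, Yang and E \cite{YE} show that the RKHS norm
diverges and that the weak limit, if there is one, is the empirical measure.
They do not obtain a rate or a profile. The ULFS--KDPE flow has a
state-dependent preconditioner of finite rank, so these theorems do not apply
to it. After controlling the preconditioner, we adapt the comparison argument
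of \cite{Ji}, and use a likelihood gap in the role of the normalized margin of
\cite{LL}. The Gaussian shape of the peaks comes from Laplace's method, as in
\cite{Hwang}. The majority vote theorem uses results on polynomials
\cite{AH,BG} and a sample compression argument in the style of \cite{FW}. We
know of no earlier description of the causal estimator at the end of a
debiasing flow.

\section{Problem Setup and Notation}

We use the setting of \cite{CLM}. The sample space is
$\cO=[0,1]^d\times\{0,1\}^2$, and $\mu$ is the product of Lebesgue and
counting measure. We write $o=(x,b)$ and call $b=(a,y)$ a \emph{cell}. The
observations are $O_i=(X_i,b_i)$ with $b_i=(A_i,Y_i)$, $1\le i\le n$. In
statements about $n\to\infty$ they are i.i.d.\ from $P^*$, which has density
$p^*$ and propensity score $e^*(a\mid x)$. The kernel is
$K(o,o')=\exp(-|o-o'|^2/2\sigma^2)$, with sections $k_o=K(o,\cdot)$ and RKHS
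$\HK$. The initial density $p_0$ may depend on the data.

\begin{assumption}\label{ass}
The $X_i$ are distinct points of $(0,1)^d$, and $p_0$ is continuous and
strictly positive on $\cO$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Its first part holds almost
surely.

\medskip\noindent
\textbf{Notation:} $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $\HK$, $|\cdot|$
is the Euclidean norm, and $\vol$ is Lebesgue measure on $[0,1]^d$. Gradients,
Hessians and $C^2$ norms are taken in $x$, within each cell. We write
$Pf=\int f\,dP$. Constants $c,C>0$ may change from line to line.

\subsection{Target Parameter}

Let $\bar Q_P(a,x)=P(Y=1\mid A=a,X=x)$. The mean potential outcome is
\begin{equation}\label{eq:mu}
\mu_a(P)=P[\bar Q_P(a,X)]=P(A=a,Y=1)+P[\one\{A\ne a\}\bar Q_P(a,X)].
\end{equation}
The average treatment effect, risk ratio and odds ratio are functions of
$(\mu_0,\mu_1)$.

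\section{Preliminaries}

\subsection{The Gaussian RKHS}

Let $\HX$, with norm $\|\cdot\|_X$, be the RKHS of the Gaussian kernel on
$[0,1]^d$, and let $w(x)=e^{-|x|^2/2\sigma^2}$. The functions
$w(x)(x/\sigma)^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an
orthonormal basis of $\HX$ \cite{SHS}. So do their translates by any fixed
vector. The kernel $K$ is the product of the kernel of $\HX$ and a positive
definite $4\times4$ matrix with unit diagonal. Hence $g\in\HK$ if and only if
every $g(\cdot,b)$ is in $\HX$, and
\begin{equation}\label{eq:slices}
\max_b\|g(\cdot,b)\|_X\le\|g\|\le C\max_b\|g(\cdot,b)\|_X .
\end{equation}
The unit ball of $\HK$ is bounded in $C^3$, so the inclusion
$\HK\subset C^2(\cO)$ is compact.

Let $\cP_l$ be the polynomials in $x$ of degree at most $l$, let
$N_l=\binom{l+d}{d}$, and let $\cn q$ be the Euclidean norm of the
coefficients of $q$. A multi-index of order $j$ satisfies
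$d^{-j}j!\le\nu!\le j!$, so the basis expansion gives, for $l\ge1$,
\begin{equation}\label{eq:approx}
\|wq\|_X\le e^{Cl}l^{l/2}\cn q\quad(q\in\cP_l),\qquad
\min_{q\in\cP_l}\|g-wq\|_{C^2}\le e^{Cl}l^{-l/2}\|g\|_X .
\end{equation}
The constants here depend only on $d$ and $\sigma$.

\subsection{Two results on polynomials}

\begin{proposition}[Brudnyi--Ganzburg \cite{BG}]
If $q\in\cP_l$ and $Z\subset[0,1]^d$ has positive measure, then
$\sup_{[0,1]^d}|q|\le(4d/\vol Z)^l\sup_Z|q|$.
\end{proposition}

Combined with the standard bound $\cn q\le C^l\sup_{[0,1]^d}|q|$, this gives
\begin{equation}\label{eq:remez}
\vol\{x:|q(x)|\le\varepsilon\cn q\}\le C\varepsilon^{1/l},
\qquad 0\ne q\in\cP_l,\quad\varepsilon>0 .
\end{equation}

\begin{proposition}[Alexander--Hirschowitz \cite{AH}]\label{prop:AH}
Let $l\ge5$ and $(d+1)m\ge N_l$. For general points
$x_1,\dots,x_m\in\mathbb C^d$, no nonzero polynomial of degree at most $l$
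vanishes together with its gradient at all of them.
\end{proposition}

\section{The Flow and Its Limiting Profile}

\subsection{The ULFS--KDPE flow}

Put $m_n=n^{-1}\sum_ik_{O_i}$, $m_t=\int k_o\,dP_t(o)$ and
$\Sigma_n=n^{-1}\sum_ik_{O_i}\otimes k_{O_i}$. Let $\Pi_t$ be the orthogonal
projection onto $m_t^\perp$, which is the $P_t$-mean-zero subspace of $\HK$.
The flow of \cite[Section 5]{CLM} is
\begin{equation}\label{eq:flow}
p_t=p_0e^{f_t},\qquad f_0=0,\qquad \dot f_t=D_t:=\Pi_t\Sigma_nu_t,
\qquad u_t:=\Pi_tm_n .
\end{equation}
Here $u_t$ is the empirical mean embedding, denoted $m_n^{(t)}$ in \cite{CLM}.
As a function of $f_t\in\HK$, the direction $D_t$ is locally Lipschitz and has
norm at most one, so the solution exists for all $t\ge0$. Mass is conserved
because $D_t\perp m_t$. The empirical score and the stopping time are
\[
s_t=P_nD_t=P_n[u_t^2],\qquad \tau_\delta=\inf\{t:s_t\le\delta\}.
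\]

\subsection{The limiting profile}

Define the convex cone
\[
\cG=\{g\in\HK:\ g\le0\text{ on }\cO,\ g(O_i)=0\text{ for all }i\}.
\]
Every observation is a maximizer of every $g\in\cG$. Thus $\nabla g(O_i)=0$,
and $S_i(g):=-\nabla^2g(O_i)$ is positive semidefinite. Set
\[
\Phi(g)=\frac1{2n}\sum_{i=1}^n\log\det S_i(g)\in[-\infty,\infty).
\]

\begin{proposition}[Limiting profile]\label{prop:profile}
The function $\Phi$ has a unique maximizer $\gi$ on $\{g\in\cG:\|g\|\le1\}$.
It satisfies $\|\gi\|=1$, and every $S_i(\gi)$ is positive definite.
\end{proposition}

The proof is in Appendix A. The profile depends on the sample and on $\sigma$,
but not on $p_0$. For $r>0$ it defines a Gaussian mixture on
$\R^d\times\{0,1\}^2$,
\[
\mathcal N_r=\frac1n\sum_{i=1}^n
N\bigl(X_i,(rS_i(\gi))^{-1}\bigr)\otimes\delta_{b_i}.
\]

\section{Theoretical Results}

\subsection{Long-Time Behavior of the Flow}

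Our first result holds for every fixed sample and bandwidth. It is proved,
with its corollary, in Appendix B.

\begin{theorem}[End of the flow]\label{thm:flow}
Let $r_t=(d^3t/2)^{1/4}$. As $t\to\infty$:
\begin{enumerate}
\item $t\,s_t\to d/8$, and consequently $\delta\tau_\delta\to d/8$ as
$\delta\to0$;
\item $r_t^{-1}\log(p_t/p_0)\to\gi$ in $\HK$;
\item the total variation distance between $P_t$ and $\mathcal N_{r_t}$ tends
to zero.
\end{enumerate}
\end{theorem}

Part (3) says that the mass collapses onto the data at the spatial scale
$t^{-1/8}$. Part (2) describes the density in the regions that the mass has
left, and this is what determines the plug-in estimator. Put
\[
\Gamma_a(x)=\gi(x,a,1)-\gi(x,a,0).
\]

\begin{corollary}[The limit is an imputation estimator]\label{cor:impute}
If $\Gamma_a(x)\ne0$, then $\bar Q_{P_t}(a,x)\to\one\{\Gamma_a(x)>0\}$. Every
limit point of $\mu_a(P_t)-P_n(A=a,Y=1)$ lies in the interval
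\[
\bigl[\,P_n(A\ne a,\ \Gamma_a(X)>0),\ \ P_n(A\ne a,\ \Gamma_a(X)\ge0)\,\bigr].
\]
\end{corollary}

\subsection{Fixed Bandwidth: A Majority Vote}

Fix an arm $a$, and let $y_a$ be its more probable outcome. Define
\[
\pi_+=P^*(A=a,Y=y_a),\qquad \pi_-=P^*(A=a,Y\ne y_a),\qquad
\omega_d=\frac{2^d}{d+1}.
\]
The profile has a double zero at each observation. It is analytic and has
bounded norm, so many zeros force it close to $0$ throughout a cell. The more
populous cell therefore retains more density, almost regardless of $x$. The
constant $\omega_d$ compares the degree of a sum of squares having given zeros
with the degree that counting conditions requires. The proofs for this
subsection are in Appendix C.

\begin{theorem}[Majority vote]\label{thm:majority}
Fix $\sigma>0$. Suppose that $p^*$ is bounded and $\pi_+>\omega_d\pi_->0$. For
every $\varepsilon>0$, the following hold with probability tending to one as
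$n\to\infty$, simultaneously for all initial densities.
\begin{enumerate}
\item $\lim_{t\to\infty}\bar Q_{P_t}(a,x)=y_a$ for all $x$ outside a set of
volume at most $\varepsilon$.
\item Every limit point of $|\mu_a(P_t)-y_a|$ as $t\to\infty$ lies in
$[\pi_--\varepsilon,\ \omega_d\pi_-+\varepsilon]$.
\end{enumerate}
\end{theorem}

Since $\omega_1=1$, with one covariate the odds condition excludes only ties,
and the interval shrinks to a point. The conclusion passes to the stopped
estimator.

\begin{corollary}[Small tolerances]\label{cor:tol}
Under the conditions of Theorem~\ref{thm:majority}, fix any initial estimator.
There are deterministic $\bar\delta_n>0$ such that, for any times $t_n$ with
$s_{t_n}\le\bar\delta_n$,
\[
\pi_--o_{P^*}(1)\le|\mu_a(P_{t_n})-y_a|\le\omega_d\pi_-+o_{P^*}(1).
\]
In particular, if $d=1$, then
\[
\mu_a(P_{t_n})\longrightarrow P^*(A=a,Y=1)+y_a\,P^*(A\ne a)
\quad\text{in probability.}
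\]
\end{corollary}

For comparison, under positivity the true value satisfies
\[
|\mu_a(P^*)-y_a|=P^*\!\left[\frac{\one\{A=a,Y\ne y_a\}}{e^*(a\mid X)}\right].
\]
For $d=1$, complete debiasing thus has the effect of deleting the inverse
probability weight. In general the estimator is inconsistent whenever
$0<e^*(a\mid\cdot)<1/\omega_d$. This covers every design with positivity when
$d=1$, and every such design with $e^*(a\mid\cdot)<3/4$ when $d=2$. In these
cases the conditions that \cite[Theorem 6.4]{CLM} places on the final
distribution cannot all hold for tolerances below $\bar\delta_n$, however
accurate the initial estimator is.

\subsection{Small Bandwidth: Reversed Matching}

When the bandwidth is small compared with the gaps between observations, the
profile has a well around each observation and is nearly zero elsewhere. An
observation then \emph{lowers} the density of its own cell at nearby covariate
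values. The proofs for this subsection are in Appendix D.

\begin{theorem}[Reversed matching]\label{thm:anti}
Fix a sample in which each $X_i$ has a unique nearest neighbor $X_{j(i)}$
among the units with $A_j\ne A_i$, and $|X_i-X_{j(i)}|\le1$. There is
$\sigma_0>0$ such that, for all $\sigma<\sigma_0$, all initial densities and
both arms,
\[
\lim_{t\to\infty}\mu_a(P_t)=\mu_{a,n}^{\mathrm{rev}}
:=\frac1n\sum_{i:A_i=a}Y_i+\frac1n\sum_{i:A_i\ne a}\bigl(1-Y_{j(i)}\bigr).
\]
\end{theorem}

The usual matching estimator \cite{AI} has $Y_{j(i)}$ in place of
$1-Y_{j(i)}$.

\begin{corollary}\label{cor:anti}
If $p^*$ is continuous and positive, the hypothesis of Theorem~\ref{thm:anti}
holds with probability tending to one, and in probability
\[
\mu_{a,n}^{\mathrm{rev}}\to
P^*\bigl[e^*(a\mid X)\bar Q_{P^*}(a,X)
+(1-e^*(a\mid X))(1-\bar Q_{P^*}(a,X))\bigr].
\]
If $e^*\equiv1/2$, both limits equal $1/2$. The estimated treatment effect
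then tends to $0$, and the estimated risk and odds ratios tend to $1$.
\end{corollary}

\section{Discussion and Future Work}

The stopping rule of ULFS--KDPE acts as a regularization parameter. A flow
that is followed to its end forgets the initial estimator, and fills in the
missing outcomes by a rule that comes from the geometry of the kernel. Under
the conditions of Corollary~\ref{cor:tol} and the design condition following
it, any guarantee stated in terms of the inputs alone must therefore bound the
tolerance from below.

Three questions remain open. First, our statistical results let $t\to\infty$
before $n\to\infty$, and we give no estimate of $\bar\delta_n$. They do not
exclude efficiency at intermediate stopping times. Second, for $d\ge2$ and a
fixed bandwidth we obtain an interval for the plug-in estimator rather than
its exact limit. We do not know whether $\omega_d$ can be replaced by $1$.
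Third, we analyze the differential equation for which the theory of \cite{CLM}
is developed. The simulations there take at most $200$ Euler steps, bound the
density from below and hold the covariate distribution fixed. Our theorems
make no claim about that implementation.

\section{Appendix A: The Likelihood at Large Norm}

In Appendices A and B, the sample, $\sigma$ and $p_0$ are fixed, and constants
may depend on them. Put $\kappa=d/2$ and $\Delta(o)=\min_i|o-O_i|$. Let $g_0$
be the function $-w(x)\prod_i|o-O_i|^2$ divided by its norm. Then $g_0\in\cG$,
$g_0\le-c\Delta^2$, and every $S_i(g_0)$ is positive definite.

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
The feasible set is convex and weakly compact. The function $\Phi$ is concave,
and it is weakly upper semicontinuous because Hessian evaluations are
continuous linear maps. So a maximizer exists, with value at least
$\Phi(g_0)>-\infty$. Since $\Phi(\lambda g)=\Phi(g)+\kappa\log\lambda$, every
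maximizer has norm one. The midpoint of two distinct maximizers would be a
maximizer of smaller norm.
\end{proof}

Define
\begin{gather*}
\cC=\Bigl\{h\in\HK:\int p_0e^h\,d\mu\le1\Bigr\},\\
c_\infty=\Phi(\gi)-\log n-\kappa\log2\pi-P_n\log p_0,\qquad
G(h)=\kappa\log\|h\|+c_\infty-P_nh .
\end{gather*}

\begin{lemma}\label{lem:static}
Let $h_j\in\cC$ and $r_j=\|h_j\|\to\infty$. Then $\liminf G(h_j)\ge0$. If in
addition $p_0e^{h_j}$ is a probability density, $h_j/r_j\to\gi$ and
$G(h_j)\to0$, then its total variation distance from $\mathcal N_{r_j}$ tends
to zero.
\end{lemma}

\begin{proof}
It suffices to consider subsequences along which $G(h_j)$ is bounded above and
$h_j/r_j$ converges weakly, hence in $C^2$, to some $g$ with $\|g\|\le1$.
Membership in $\cC$ forces $g\le0$, and the bound on $G$ forces $P_ng\ge0$.
Thus $g\in\cG$. Write $S_i=S_i(g)$,
$a_{ij}=r_j^{-\kappa}p_0(O_i)e^{h_j(O_i)}$ and
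$v_{ij}=r_j^{-1/2}\nabla h_j(O_i)$. By Taylor's theorem, uniformly on
$|z|\le M$,
\begin{equation}\label{eq:window}
r_j^{-\kappa}(p_0e^{h_j})(X_i+r_j^{-1/2}z,b_i)
=a_{ij}\exp\bigl(v_{ij}\cdot z-\tfrac12z^\top S_iz+o(1)\bigr).
\end{equation}
Integrating over these disjoint windows and symmetrizing in $z$ gives
\begin{equation}\label{eq:mass}
\sum_ia_{ij}\int_{|z|\le M}\cosh(v_{ij}\cdot z)\,e^{-z^\top S_iz/2}\,dz
\le1+o(1).
\end{equation}
Let $I_i(M)$ be the integral without the $\cosh$ factor. As $M\to\infty$ it
increases to $I_i=(2\pi)^\kappa(\det S_i)^{-1/2}\in(0,\infty]$. By the AM--GM
inequality,
\[
P_nh_j-\kappa\log r_j+P_n\log p_0=\frac1n\sum_i\log a_{ij}
\le-\log n-\frac1n\sum_i\log I_i(M)+o(1).
\]
Letting $j\to\infty$ and then $M\to\infty$ yields
$\liminf G(h_j)\ge\Phi(\gi)-\Phi(g)\ge0$.

Under the additional hypotheses, $g=\gi$ and $\prod_ia_{ij}I_i\to n^{-n}$. By
\eqref{eq:mass} the $a_{ij}$ are bounded above. They are therefore bounded
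away from zero, and then the $v_{ij}$ are bounded. Any subsequential limits
$a_i,v_i$ satisfy
\[
\sum_ia_iI_i\exp\bigl(\tfrac12v_i^\top S_i^{-1}v_i\bigr)\le1,\qquad
\prod_ia_iI_i=n^{-n}.
\]
Equality in AM--GM forces $a_iI_i=1/n$ and $v_i=0$. By \eqref{eq:window}, the
ratio of $p_0e^{h_j}$ to the density of $\mathcal N_{r_j}$ tends to one
uniformly on the windows. For large $M$ the windows carry
$\mathcal N_{r_j}$-mass arbitrarily close to one, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:comp}
For $\varepsilon>0$ let $g_\varepsilon=\gi+\varepsilon g_0$. There is
$\eta_\varepsilon>0$ such that, for all large $r$, some $h_r\in\cC$ satisfies
\[
\|h_r-rg_\varepsilon\|\le C_\varepsilon\log r,\qquad
P_nh_r=\kappa\log r+c_\infty+\eta_\varepsilon .
\]
\end{lemma}

\begin{proof}
Set $2\eta_\varepsilon=\Phi(g_\varepsilon)-\Phi(\gi)$, which is positive
because each $S_i(g_0)$ is positive definite. Let $h_r=rg_\varepsilon+v_r$,
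where $v_r\in\operatorname{span}\{k_{O_i}\}$ interpolates the values
\[
v_r(O_i)=\kappa\log\frac r{2\pi}+\frac12\log\det S_i(g_\varepsilon)
-\log(np_0(O_i))-\eta_\varepsilon .
\]
Both displayed properties follow. Since $g_\varepsilon\le-c\varepsilon\Delta^2$,
the integral of $p_0e^{h_r}$ over $\{\Delta>r^{-2/5}\}$ tends to zero. Within
distance $r^{-2/5}$ of $O_i$ we have $v_r=v_r(O_i)+o(1)$. After the
substitution $x=X_i+r^{-1/2}z$, dominated convergence shows that this ball
contributes $e^{-\eta_\varepsilon}/n+o(1)$. Hence $h_r\in\cC$ for large $r$.
\end{proof}

\section{Appendix B: Long-Time Behavior}

We mostly suppress the index $t$. Put $R=\|f_t\|$ and $L=P_nf_t$, so that
$\dot L=s$. We have $u=m_n-\beta m_t$ with $\beta=\ip{m_n}{m_t}/\|m_t\|^2$,
and $c\le\beta\le C$ because $K$ is bounded below on $\cO^2$. Thus
\begin{equation}\label{eq:u}
\ip uh=P_nh-\beta P_th\quad(h\in\HK),\qquad P_nu=\|u\|^2\le1 .
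\end{equation}
In particular, $\|u\|\ge\ip u{g_0}=\beta P_t|g_0|>0$.

\subsection{Control of the preconditioner}

\begin{lemma}\label{lem:C2}
For every $h\in C^2(\cO)$, $|P_nh-\beta P_th|\le C\|h\|_{C^2}\|u\|$.
\end{lemma}

\begin{proof}
The space $\HK$ contains $w$ times any polynomial on each cell. Hermite
interpolation therefore gives $\tilde h\in\HK$ with the same values and
gradients as $h$ at the observations, and $\|\tilde h\|\le C\|h\|_{C^2}$. Then
$|h-\tilde h|\le C\|h\|_{C^2}\Delta^2\le C\|h\|_{C^2}|g_0|$. Apply
\eqref{eq:u} to $\tilde h$, and $\beta P_t|g_0|\le\|u\|$ to the remainder.
\end{proof}

Let $\bar\Pi$ be the projection onto $m_n^\perp$. Define
\[
E=D-\|u\|^2u,\qquad \xi=\bar\Pi\Sigma_nu,\qquad \chi=\|\xi\| .
\]

\begin{lemma}\label{lem:fast}
We have $\|E\|\le C\chi$ and $\|u\|^4\le s\le\|u\|^4+C\chi^2$. There are
$c_1,C_1>0$ such that, for almost every $t$,
\begin{equation}\label{eq:fast}
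\dot\chi\le-c_1\chi+C_1\|u\|^4 .
\end{equation}
Consequently $\int_0^t\|E\|\le C(1+L_t)$.
\end{lemma}

\begin{proof}
Write $\Sigma_nu=\|u\|^2m_n+v$, where
$v=n^{-1}\sum_i(u(O_i)-\|u\|^2)k_{O_i}$. Then $E=\Pi_tv$ and $\xi=\bar\Pi v$.
The coefficients of $v$ sum to zero by \eqref{eq:u}. The $k_{O_i}$ are
linearly independent, so $\bar\Pi$ is injective on the finite-dimensional
space of such combinations. Hence $\|v\|$ and the coefficients of $v$ are
$O(\chi)$. Since $s=\|u\|^4+P_n[(u-\|u\|^2)^2]$, the first two claims follow.

The operator norm of $\Pi_t-\bar\Pi$ is the sine of the angle between $m_t$
and $m_n$, namely $\|u\|/\|m_n\|$. Therefore
\begin{equation}\label{eq:D}
D=\|u\|^2u+\xi+O(\|u\|\chi).
\end{equation}
Next, $\dot m_t=\int k_oD(o)\,dP_t(o)$, so $\dot m_t$, $\dot\beta$ and
$\dot u=-\dot\beta m_t-\beta\dot m_t$ are all $O(\|D\|)$. We also have
\begin{gather*}
\beta\dot m_t=\Sigma_nD+O(\|u\|\|D\|),\qquad
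\bar\Pi m_t=-\bar\Pi u/\beta=O(\|u\|),\\
\ip{\dot u}{m_n}=2\ip{\dot u}u=O(\|u\|\|D\|).
\end{gather*}
The first relation is Lemma~\ref{lem:C2} applied to $hD$ with $\|h\|\le1$, and
the last follows by differentiating $\ip u{m_n}=\|u\|^2$. Together they give
$\dot u=-\bar\Pi\Sigma_nD+O(\|u\|\|D\|)$. Insert \eqref{eq:D} and put
$T=\bar\Pi\Sigma_n\bar\Pi$. Then
\[
\dot u=-T\xi+O(\|u\|\chi+\|u\|^4),\qquad
\dot\xi=-T^2\xi+O(\|u\|\chi+\|u\|^4).
\]
The self-adjoint operator $T$ is positive definite on
$\operatorname{span}\{k_{O_i}\}\cap m_n^\perp$, which contains $\xi$. Hence
$\dot\chi\le-2c_1\chi+C\|u\|\chi+C\|u\|^4$ almost everywhere. If
$C\|u\|\le c_1$, the middle term is at most $c_1\chi$. Otherwise it is
$O(\|u\|^4)$, because $\chi\le1$. This proves \eqref{eq:fast}. Integrating it
and using $\|u\|^4\le\dot L$ proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

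Write $G=G(f_t)$ and $\theta=R\|u\|$. For $h\in\cC$, Jensen's inequality gives
$P_t(h-f)\le\log P_te^{h-f}\le0$. By \eqref{eq:u}, $P_nh-L\le\ip u{h-f}$. Take
$h=h_{\lambda R}$ from Lemma~\ref{lem:comp}. For fixed $\lambda\ge1$ and
$\varepsilon>0$, and whenever $R$ is large enough,
\begin{equation}\label{eq:key}
G+\eta_\varepsilon+\kappa\log\lambda
\le\ip{Ru}{\lambda g_\varepsilon-f/R}+C_\varepsilon\|u\|\log(\lambda R).
\end{equation}

\emph{Step 1: divergence.}
By Lemma~\ref{lem:static}, $G\ge-\eta_1/2$ once $R$ exceeds some $R_0$. After
enlarging $R_0$, \eqref{eq:key} with $\lambda=\varepsilon=1$ gives
$\theta\ge c$ for $R\ge R_0$. For $R\le R_0$ the density is bounded below, so
$\|u\|\ge\beta P_t|g_0|\ge c$. Thus $\|u\|\ge c/(1+R)$ at all times, and
\[
\frac d{dt}\log(1+R)\le\frac{\|u\|^3}{1+R}+\|E\|\le C\dot L+\|E\| .
\]
By Lemma~\ref{lem:fast}, $\log(1+R)\le C(1+L)$. If $L$ were bounded, $R$ would
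be bounded and $\dot L\ge\|u\|^4\ge c$, a contradiction. So $L\to\infty$, and
$R\ge L$ tends to infinity too. Lemma~\ref{lem:static} now gives
$\liminf G\ge0$. In particular $L\le\kappa\log R+C$ for large $t$.

\emph{Step 2: direction.}
This step adapts the argument of \cite{Ji}. For large $t$, the left side of
\eqref{eq:key} with $\lambda=1$ is nonnegative. With constants depending on
$\varepsilon$, Step 1 gives
\begin{align*}
\frac d{dt}\bigl(R-\ip f{g_\varepsilon}\bigr)
&=\ip{f/R-g_\varepsilon}{\|u\|^2u+E}\\
&\le C\|u\|^3\frac{\log R}R+C\|E\|\le C(1+L)\dot L+C\|E\| .
\end{align*}
Hence $R-\ip f{g_\varepsilon}\le C(1+L)^2=o(R)$, and
$\liminf\ip{f/R}{\gi}\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary,
$f/R\to\gi$. Returning to \eqref{eq:key} and again letting $\varepsilon\to0$,
we obtain, for each fixed $\lambda\ge1$,
\begin{equation}\label{eq:key2}
G+\kappa\log\lambda\le(\lambda-1)\ip{Ru}{\gi}+o(\theta).
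\end{equation}

\emph{Step 3: the gap closes.}
For large $j$, on the time interval where $j\le L<j+1$, we have
$R\ge ce^{j/\kappa}$ and $\int\|E\|\le C(j+2)$. So
$\int^\infty\|E\|/R<\infty$, and
$\tilde G:=G+\kappa\int_t^\infty\|E\|/R$ equals $G+o(1)$. Since $s>0$, we may
use $L$ as the time variable. Then
\[
\frac{d\tilde G}{dL}\le\frac{\kappa\|u\|^3}{Rs}-1\le\frac\kappa\theta-1 .
\]
Fix $\eta>0$. At large times with $\tilde G\ge\eta$, \eqref{eq:key2} with
$\lambda=1$ forces $\theta\ge2\kappa$, so $d\tilde G/dL\le-1/2$. As
$L\to\infty$, it follows that $\limsup\tilde G\le\eta$. Hence $G\to0$. By
Lemma~\ref{lem:static}, $P_t-\mathcal N_R\to0$ in total variation. In
particular $P_t\to P_n$ weakly, and $\|u\|\le\|m_n-m_t\|\to0$.

\emph{Step 4: the update is cubic.}
Let $F=\chi-(2C_1/c_1)\|u\|^4$. We have
$|\frac d{dt}\|u\|^4|\le C\|u\|^3(\|u\|^3+\chi)$, which is $o(\chi)$ at times
when $F\ge0$. By \eqref{eq:fast}, $\dot F\le-c_1\chi/4<0$ at all large times
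with $F\ge0$. If $F$ stayed nonnegative, $\chi$ would be integrable. Then
$s\le C\chi$ would be integrable, contradicting Step 1. So $F$ eventually
becomes and remains negative, and
\begin{equation}\label{eq:cubic}
D=\|u\|^2u+O(\|u\|^4),\qquad s=(1+o(1))\|u\|^4 .
\end{equation}

\emph{Step 5: the constants.}
Since $u\perp m_t$, completing the square gives
\[
\frac d{dt}\|u\|^2=-2\beta P_t\bigl[\|u\|^2u^2+uE\bigr]
\le\frac{\beta P_t[E^2]}{2\|u\|^2}\le C\|u\|^6 .
\]
Also $\dot R/R\le C\|u\|^3/R\le Cs$. Thus $d\log\theta/dL\le C$ for large $t$.
Suppose that $\theta\ge\kappa(1+2\eta)$ at values $L_j\to\infty$, for some
$\eta>0$. Then $\theta\ge\kappa(1+\eta)$ on intervals $[L_j-c_\eta,L_j]$ of
fixed length. On each of them $\tilde G$ falls by a fixed amount,
contradicting $\tilde G\to0$. Hence $\limsup\|Ru\|\le\kappa$.

By \eqref{eq:key2}, $\liminf\ip{Ru}{\gi}\ge\kappa\log\lambda/(\lambda-1)$ for
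every $\lambda>1$. Letting $\lambda\downarrow1$ shows that $Ru\to\kappa\gi$.
Now \eqref{eq:cubic} gives $R^3\dot R\to\kappa^3$. Therefore
\[
R^4\sim4\kappa^3t=r_t^4,\qquad
s\sim\frac{\kappa^4}{R^4}\sim\frac\kappa{4t}=\frac d{8t}.
\]
With Steps 2 and 3, this proves the three limits in $t$. Finally, $s$ is
continuous and positive, so $\tau_\delta\to\infty$ as $\delta\to0$, and
$s_{\tau_\delta}=\delta$ for small $\delta$. Hence
$\delta\tau_\delta\to d/8$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:impute}]
By part (2) of the theorem,
$\operatorname{logit}\bar Q_{P_t}(a,x)=r_t(\Gamma_a(x)+o(1))$ uniformly in
$x$. The first claim follows, locally uniformly on $\{\Gamma_a\ne0\}$. The
second follows from \eqref{eq:mu}, the weak convergence $P_t\to P_n$, and
$0\le\bar Q_{P_t}\le1$.
\end{proof}

\section{Appendix C: Fixed Bandwidth}

In this appendix, constants do not depend on $n$ or on the sample.

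\subsection{Functions with many approximate double zeros}

The next lemma is uniform over subsets of the sample. This lets us apply it to
a subset selected by the profile itself.

\begin{lemma}\label{lem:zeros}
Let $X_1,\dots,X_n$ be i.i.d.\ with a bounded density on $[0,1]^d$. Let
$0<\gamma\le1$, and let $l=l_n$ be such that $N_l/n$ has a limit in
$(0,(d+1)\gamma)$. There is $C$ such that, with probability tending to one,
\[
\|g\|_{C^2}\le e^{Cl}\Bigl(l^{-l/2}
+\max_{i\in I}\bigl(|g(X_i)|+|\nabla g(X_i)|\bigr)\Bigr)
\]
for all $g\in\HX$ with $\|g\|_X\le1$ and all index sets with $|I|\ge\gamma n$.
\end{lemma}

\begin{proof}
By \eqref{eq:approx}, it suffices to prove that, for all such $I$,
\begin{equation}\label{eq:norming}
\cn q\le e^{Cl}\max_{i\in I}\bigl(|q(X_i)|+|\nabla q(X_i)|\bigr),
\qquad q\in\cP_l .
\end{equation}
For a small fixed $\epsilon>0$ and large $n$, every $I$ contains disjoint sets
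$I_0$ and $I_1$ of sizes $\lceil N_l/(d+1)\rceil$ and
$\lceil\epsilon n\rceil$. There are at most $3^n$ such pairs. We fix one and
show that \eqref{eq:norming} for $I_0\cup I_1$ fails with probability at most
$2e^{-2n}$. A union bound then finishes the proof.

\emph{The points of $I_0$ control most directions.}
Let $J$ be the matrix, in the monomial basis, of the map
$q\mapsto(q(X_i),\nabla q(X_i))_{i\in I_0}$. By Proposition~\ref{prop:AH},
some $N_l\times N_l$ minor $\Xi$ of $J$ is a nonzero polynomial in the
$d|I_0|$ coordinates. It has integer coefficients, and its degree in each
coordinate is at most $l'=(d+1)l$.

For a monic univariate polynomial $\varphi$ of degree at most $l'$,
factorization and H\"older's inequality give
$\int_0^1|\varphi|^{-1/(2l')}\le3$, because
$\int_0^1|x-z|^{-1/2}dx\le3$ for every $z\in\mathbb C$. Integrate out one
coordinate at a time, passing each time to the leading coefficient. The last
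coefficient is a nonzero integer, so $\int|\Xi|^{-1/(2l')}\le3^{dn}$. Since
the density is bounded, $\mathbb E|\Xi|^{-1/(2l')}\le C^n$. By Markov's
inequality, for a large constant $M_1$ we have $|\Xi|\ge e^{-M_1ln}$ outside
an event of probability $e^{-2n}$.

The product of the $N_l$ singular values of $J$ is at least $|\Xi|$. Each of
them is at most $Cln\le e^l$, since $l\asymp n^{1/d}$. Let $U$ be the span of
the right singular vectors with singular value below $e^{-M_2l}$. Outside the
event above,
\[
r:=\dim U\le(M_1n+N_l)/M_2\le|I_1|/2
\]
if the constant $M_2$ is large enough.

\emph{The points of $I_1$ control $U$.}
Condition on the points of $I_0$, and suppose $r\ge1$. Almost surely, the
values at any $r$ points of $I_1$ determine an element of $U$. Thus
$\{q\in U:\max_{I_1}|q(X_i)|\le1\}$ is a bounded polytope, and $\cn q$ attains
its maximum at a vertex. A vertex solves $q(X_i)=\pm1$ at $r$ of the points,
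and there are at most $3^n$ choices of indices and signs. For each choice, the
solution $q$ is independent of the remaining points of $I_1$, which number at
least $\epsilon n/2$. If $\cn q>e^{M_3l}$, then by \eqref{eq:remez} each of
them satisfies $|q(X_i)|\le1$ with probability at most $Ce^{-M_3}$. For large
$M_3$, outside an event of probability
$3^n(Ce^{-M_3})^{\epsilon n/2}\le e^{-2n}$, we therefore have
\[
\cn q\le e^{M_3l}\max_{i\in I_1}|q(X_i)|\qquad(q\in U).
\]
Finally, write any $q\in\cP_l$ as $q'+q''$ with $q'\in U$ and $q''\perp U$.
Then
\[
\cn{q''}\le e^{M_2l}|Jq|,\qquad
\cn{q'}\le e^{M_3l}\Bigl(\max_{I_1}|q(X_i)|+\sqrt{N_l}\,\cn{q''}\Bigr),
\]
which gives \eqref{eq:norming}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:majority}}

Let $g_+=\gi(\cdot,a,y_a)$ and $g_-=\gi(\cdot,a,1-y_a)$. By \eqref{eq:slices},
$\|g_\pm\|_X\le1$. Let $I_\pm$ index the observations in these two cells, so
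that $|I_\pm|/n\to\pi_\pm$. Fix $\gamma$ and then $\eta>0$ with
\[
(1+\eta)^{2d}\omega_d\pi_-<\gamma<\min\{\pi_+,\ \omega_d\pi_-+\varepsilon\}.
\]
Set
\[
k=\bigl\lceil(1+\eta)(d!\,\pi_-n)^{1/d}\bigr\rceil,\qquad
l=\lceil2(1+\eta)k\rceil,\qquad\zeta=k^{-\eta k/2}.
\]
Then $N_l/n\to2^d(1+\eta)^{2d}\pi_-<(d+1)\gamma$, so Lemma~\ref{lem:zeros}
applies. With probability tending to one, $N_k\ge|I_-|$ and
$|I_+|\ge\gamma n$. All assertions below hold with probability tending to one.

\emph{Step 1: a lower bound in the minority cell.}
For $i\in I_-$, choose $\ell_i\in\cP_k$ with $\cn{\ell_i}=1$ that vanishes at
$X_j$ for all $j\in I_-\setminus\{i\}$, as a measurable function of those
points. Given the cell labels, $X_i$ is independent of $\ell_i$ and has a
bounded density. By \eqref{eq:remez}, the conditional probability that
$|\ell_i(X_i)|\le e^{-Mk}$ is at most $Ce^{-M}$ for every $M$. The negative
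part of $\log|\ell_i(X_i)|$ therefore has mean $O(k)$, and
$\sum_{I_-}\log|\ell_i(X_i)|\ge-O_{P^*}(nk)$. Consider
\[
\tilde g(x)=-e^{-C_2k}k^{-k}\,w(x)\sum_{i\in I_-}|x-X_i|^2\ell_i(x)^2 .
\]
By \eqref{eq:approx}, $\|\tilde g\|_X\le1$ for a suitable constant $C_2$. Each
summand is nonnegative and vanishes at all $X_j$, $j\in I_-$. Hence
\[
-\nabla^2\tilde g(X_i)\succeq
2e^{-C_2k}k^{-k}w(X_i)\ell_i(X_i)^2\,\mathrm{Id}\qquad(i\in I_-).
\]
Replace $g_-$ by $\tilde g$ and leave the other three cells of $\gi$
unchanged. The result lies in $\cG$ and has norm at most $C$, by
\eqref{eq:slices}. After division by $C$ it competes with $\gi$ in
Proposition~\ref{prop:profile}. Cancelling the terms from the other cells, we
obtain
\[
\sum_{i\in I_-}\log\det\bigl(-\nabla^2g_-(X_i)\bigr)\ge
\sum_{i\in I_-}\log\det\bigl(-\nabla^2\tilde g(X_i)\bigr)-Cn .
\]
It follows that $W:=\|g_-\|_{C^2}\ge k^{-k}e^{-O_{P^*}(k)}$. Since
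$l^{-l/2}\le k^{-(1+\eta)k}$, for every fixed $C$ we have
\begin{equation}\label{eq:sep}
e^{Cl}l^{-l/2}\le\zeta W .
\end{equation}

\emph{Step 2: an upper bound in the majority cell.}
The function $g_+$ and its gradient vanish at $X_i$ for $i\in I_+$.
Lemma~\ref{lem:zeros} and \eqref{eq:sep} give $\sup|g_+|\le\zeta W$. Let
\[
Z=\{x\in[0,1]^d:|g_-(x)|\le\zeta W\}.
\]
Outside $Z$ we have $g_-<g_+$, so $\bar Q_{P_t}(a,x)\to y_a$ there by
Corollary~\ref{cor:impute}.

\emph{Step 3: the volume of $Z$.}
By \eqref{eq:approx} and \eqref{eq:sep}, some $q\in\cP_l$ satisfies
$\|g_--wq\|_{C^2}\le\zeta W$. Then $\cn q\ge e^{-Cl}W$, while
$|q|\le C\zeta W$ on $Z$. By \eqref{eq:remez}, $\vol Z\le C\zeta^{1/l}\to0$.
This proves (1).

\emph{Step 4: the sample points in $Z$.}
Since $n\sqrt\zeta\to0$, every $X_i$ is at distance at least $\sqrt\zeta$ from
the boundary. Suppose that $X_i\in Z$. Move a distance $\sqrt\zeta$ from $X_i$
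in the direction of the gradient. Taylor's theorem and $g_-\le0$ give
\[
0\ge-\zeta W+\sqrt\zeta\,|\nabla g_-(X_i)|-C\zeta W,
\]
so $|\nabla g_-(X_i)|\le C\sqrt\zeta\,W$. If $Z$ contained at least $\gamma n$
sample points, Lemma~\ref{lem:zeros} would give
$W\le(\zeta+Ce^{Cl}\sqrt\zeta)W$, which is false for large $n$. Thus
$P_n(X\in Z)<\gamma$.

The set $Z$ contains $X_i$ for every $i\in I_-$. It also contains every point
at which $g_-\ge g_+$. By Corollary~\ref{cor:impute}, all limit points of
$|\mu_a(P_t)-y_a|$ lie between $|I_-|/n$ and $P_n(X\in Z)$. This proves (2).
None of the events used above involves $p_0$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
Fix $n$. Let $V_\delta$ be the supremum over $t\ge\tau_\delta$ of the distance
from $\mu_a(P_t)$ to the interval between its lower and upper limits in $t$.
Since $\tau_\delta\to\infty$, we have $V_\delta\to0$ almost surely as
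$\delta\to0$. Choose $\bar\delta_n$ so that $V_{\bar\delta_n}>1/n$ has
probability at most $1/n$. If $s_{t_n}\le\bar\delta_n$, then
$t_n\ge\tau_{\bar\delta_n}$, and Theorem~\ref{thm:majority} applies.
\end{proof}

\section{Appendix D: Small Bandwidth}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
The sample is fixed, and all limits are as $\sigma\to0$. Put
$z_j=(x-X_j)/\sigma$ and $\rho=e^{-1/2\sigma^2}$, and let $H$ be the Hamming
distance between cells. Thus $K(o,O_j)=e^{-|z_j|^2/2}\rho^{H(b,b_j)}$.

\emph{Step 1: a relaxed problem.}
Drop the constraint $g\le0$, and maximize $\Phi$ over the unit ball subject to
$g(O_j)=0$, $\nabla g(O_j)=0$ and $S_j(g)\succeq0$ for all $j$. For
multi-indices $\nu$ of order at most two, let
$\psi_{j\nu}(o)=z_j^\nu K(o,O_j)/\sqrt{\nu!}$. By the basis expansion centered
at $X_j$, the inner product $\ip g{\psi_{j\nu}}$ is $\sqrt{\nu!}$ times the
coefficient of $z^\nu$ in $g(X_j+\sigma z,b_j)e^{|z|^2/2}$. The objective and
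the pointwise constraints depend only on these inner products, so there is a
maximizer in the span of the $\psi_{j\nu}$:
\[
\tilde g(x,b)=\sum_jq_j(z_j)\,e^{-|z_j|^2/2}\rho^{H(b,b_j)},\qquad
q_j\in\cP_2 .
\]
The Gram matrix of the $\psi_{j\nu}$ tends to the identity, since the $X_j$
are distinct. Hence, uniformly over $g$ in this span that satisfy the
pointwise constraints,
\[
\|g\|^2=(1+o(1))\,\tfrac12\sum_j\|\sigma^2S_j(g)\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. By AM--GM applied to the
eigenvalues, the unique maximizer of $\sum_j\log\det M_j$ subject to
$M_j\succeq0$ and $\frac12\sum_j\|M_j\|_F^2\le1$ is $M_j=2c_0\,\mathrm{Id}$,
with $c_0=(2nd)^{-1/2}$. By compactness,
$\sigma^2S_j(\tilde g)\to2c_0\,\mathrm{Id}$. Thus $q_j(z)\to-c_0|z|^2$
coefficientwise.

\emph{Step 2: the dropped constraint holds.}
For small $\sigma$, every $q_j$ is negative on $\{|z|\ge1\}$. So
$\tilde g(x,b)<0$ if $|z_j|\ge1$ for all $j$. Otherwise $|z_i|<1$ for exactly
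one $i$. On the unit ball, $z\mapsto\tilde g(X_i+\sigma z,b_i)e^{|z|^2/2}$
converges in $C^2$ to $-c_0|z|^2$, and its value and gradient vanish at $0$.
It is therefore concave and nonpositive for small $\sigma$. For any cell $b$,
\begin{multline}\label{eq:cells}
\tilde g(x,b)=\rho^{H(b,b_i)}\tilde g(x,b_i)\\
+\sum_{j\ne i}q_j(z_j)\,\rho^{|x-X_j|^2}
\bigl[\rho^{H(b,b_j)}-\rho^{H(b,b_i)+H(b_i,b_j)}\bigr].
\end{multline}
Each bracket is nonnegative by the triangle inequality, so every term is
nonpositive. Hence $\tilde g\in\cG$, and $\tilde g=\gi$.

\emph{Step 3: the imputed outcome.}
Evaluate \eqref{eq:cells} at $x=X_i$ and $b=(1-A_i,y)$. The first term
vanishes, and $-q_j(z_j)\asymp\sigma^{-2}$ for $j\ne i$. Write
$\varrho=|X_i-X_{j(i)}|\le1$. If $y=Y_{j(i)}$, the bracket for $j=j(i)$ tends
to one, so
\[
\gi(X_i,1-A_i,Y_{j(i)})\le-c\,\sigma^{-2}\rho^{\varrho^2}.
\]
If $y=1-Y_{j(i)}$, then $|X_i-X_j|^2+H(b,b_j)>\varrho^2$ for every $j\ne i$.
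Indeed, either $H(b,b_j)\ge1$, or $j$ is a unit of the other arm different
from $j(i)$. Hence
\[
\gi(X_i,1-A_i,1-Y_{j(i)})=o\bigl(\sigma^{-2}\rho^{\varrho^2}\bigr).
\]
For small $\sigma$, the profile is thus strictly larger at the outcome
$1-Y_{j(i)}$, for every $i$. Corollary~\ref{cor:impute} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anti}]
Ties between distances have probability zero. Since $p^*$ is bounded below,
$\varrho_n=\max_i|X_i-X_{j(i)}|\to0$ in probability. Let $M_j$ be the number
of units matched to $j$. Given the covariates and treatments, the variance of
$n^{-1}\sum_{A_i\ne a}Y_{j(i)}$ is at most
\[
n^{-2}\sum_jM_j^2\le\max_jM_j/n\le\sup_xP_n(|X-x|\le\varrho_n).
\]
This tends to zero in probability, by the Glivenko--Cantelli theorem for
balls. By uniform continuity, the conditional mean is
$P_n[\one\{A\ne a\}\bar Q_{P^*}(a,X)]+o_{P^*}(1)$. The law of large numbers
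gives the stated limit.
\end{proof}

\end{document}
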